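# A short convergence proof for multilevel subdivision with several dynamical systems

Claude

*Autonomous unpublished manuscript*

Dellnitz, Schütze and Sertl proved that their subdivision algorithm converges to the global attractor of finitely many diffeomorphisms of $\mathbb{R}^n$ relative to a compact set $Q$, provided that each map is used infinitely often. We give a short, self-contained proof of this theorem. The idea is to follow the points which the algorithm does not cover and to identify them with the forward orbit of the exterior of $Q$. The only analytical step concerns two concentric balls at a single level of subdivision, and it needs neither compactness nor a passage to the limit. The argument therefore also applies to homeomorphisms of a metric space and a closed set $Q$, with convergence meaning that the coverings decrease to the attractor. We close with a comparison with earlier proofs.

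*Keywords*: subdivision algorithm, relative global attractor, set oriented methods

## 1. Introduction

Invariant sets of a dynamical system are often located numerically by covering a compact region $Q \subset \mathbb{R}^n$ with boxes, refining the boxes, and discarding those which are not hit by the image of the current covering. This method is due to Dellnitz & Hohmann (1997). In order to find zeros by Newton iterations with varying step size, Dellnitz *et al.* (2002) allowed the map to change from one level to the next. Their main theorem (Proposition 2.7 of that paper) states that, for diffeomorphisms $f_1,\ldots,f_s$ each of which is used infinitely often, the coverings decrease to the common global attractor relative to $Q$.

Their proof, like that of Dellnitz & Hohmann (1997), studies the limit of the coverings. It consists of four lemmas, the main one being an indirect argument which uses compactness to transfer a distance estimate from the limit set back to the coverings. For a single map there are two further arguments. Dellnitz *et al.* (2016) treat maps which need not be invertible by extracting a convergent subsequence of preimages. Rieger (2019) treats inexact images of boxes by constructing a backward orbit as a limit of approximate orbits. Both again rely on compactness.

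In this paper we work with the complements of the coverings. The uncovered region starts as the exterior of $Q$, and a box is discarded exactly when it lies in the image of this region. Hence nothing can be lost except forward images of the exterior. Conversely, all of these are lost, because a hole in the covering around $x$ later produces a hole around $f_l(x)$. These two observations make up the proof. As in the original theorem, the maps are invertible and the selection step is carried out exactly.

Two ingredients are familiar from other fields. Describing the complement of a maximal invariant set by reachability is standard in viability theory (see e.g. Aubin *et al.*, 2011, and Collins, 2007, for the computability of such sets). The pairing of an induction over steps with an induction over compositions is the pattern of the chaotic iteration theorem (Apt, 1999, Theorem 7, where it is traced to Cousot and Cousot). That theorem concerns a fixed finite family of operators, whereas here the operation changes with the boxes at every level. We use no result from these works.

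In Section 2 we describe the algorithm and prove the theorem (Proposition 2.4), and we deduce convergence in the Hausdorff distance when $Q$ is compact and the attractor is nonempty. In Section 3 we compare the argument with the earlier ones.

## 2. The subdivision algorithm for several systems

Let $f_1,\ldots,f_s:\mathbb{R}^n\to\mathbb{R}^n$ be homeomorphisms, for instance diffeomorphisms, and let $Q\subset\mathbb{R}^n$ be compact.

### 2.1 *The relative global attractor and its complement*

We write $\mathcal{F}$ for the set of all finite compositions of $f_1,\ldots,f_s$, including the identity.

DEFINITION 2.1 The *relative global attractor* of $f_1,\ldots,f_s$ with respect to $Q$ is

$$A=\bigcap_{F\in\mathcal{F}}F(Q).$$

This is the set $A_{Q,f_1,\ldots,f_s}$ of Dellnitz *et al.* (2002), who index the compositions by initial segments of symbol sequences. Since every $F\in\mathcal{F}$ is a bijection, the complement of $A$ is the forward orbit of the exterior of $Q$,

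$$E=\mathbb{R}^n\setminus A=\bigcup_{F\in\mathcal{F}}F(\mathbb{R}^n\setminus Q). \tag{2.1}$$

EXAMPLE 2.2 Take $Q=[-1,1]^2$, $f_1(x,y)=(x/2,y)$ and $f_2(x,y)=(y,x)$. Every point with $x\neq0$ is reached from outside $Q$ by some $f_1^j$, and every point with $y\neq 0$ by some $f_2\circ f_1^j$. The origin is fixed by both maps, so $A=\{(0,0)\}$.

### 2.2 *Convergence of the algorithm*

Fix a sequence $u_1,u_2,\ldots$ in $\{1,\ldots,s\}$ such that

$$\text{each } l\in\{1,\ldots,s\} \text{ equals } u_k \text{ for infinitely many } k. \tag{2.2}$$

**The subdivision algorithm.** Start with a finite collection $\mathcal{B}_0$ of sets, called *boxes*, whose union is $Q$. Step $k\geqslant1$ has two parts.

(i) *Subdivision.* Replace $\mathcal{B}_{k-1}$ by a finite collection $\hat{\mathcal{B}}_k$ with the same union.

(ii) *Selection.* Keep a box $B\in\hat{\mathcal{B}}_k$ if $f_{u_k}^{-1}(B)$ meets some box of $\hat{\mathcal{B}}_k$, and discard it otherwise. The boxes kept form $\mathcal{B}_k$.

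The boxes may be arbitrary sets. Writing $\operatorname{diam}(\mathcal{B})$ for the supremum of the diameters of the boxes in $\mathcal{B}$ (zero if there are none), we require only that

$$\operatorname{diam}(\hat{\mathcal{B}}_k)\to0\quad\text{as }k\to\infty. \tag{2.3}$$

In the original formulation $\operatorname{diam}(\hat{\mathcal{B}}_k)\leqslant\theta_{\max}\operatorname{diam}(\mathcal{B}_{k-1})$ with $\theta_{\max}<1$. This gives $\operatorname{diam}(\hat{\mathcal{B}}_k)\leqslant\theta_{\max}^k\operatorname{diam}(Q)$, so (2.3) holds.

We denote the covered and the uncovered region after step $k$ by

$$Q_k=\bigcup_{B\in\mathcal{B}_k}B\qquad\text{and}\qquad R_k=\mathbb{R}^n\setminus Q_k .$$

Thus $\mathbb{R}^n\setminus Q=R_0\subset R_1\subset\cdots$. The boxes of $\hat{\mathcal{B}}_k$ have union $Q_{k-1}$, so the selection rule reads

$$B\in\hat{\mathcal{B}}_k\text{ is discarded}\iff B\subset f_{u_k}(R_{k-1}). \tag{2.4}$$

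We first show that holes in the covering are passed on by each map.

LEMMA 2.3 Assume (2.2) and (2.3). If $x$ is an interior point of some $R_m$, then for each $l$ the point $f_l(x)$ is an interior point of some $R_k$.

*Proof.* Since $f_l$ is an open map, $f_l(R_m)$ contains an open ball of some radius $2r>0$ about $f_l(x)$. Choose $k>m$ with $u_k=l$ and $\operatorname{diam}(\hat{\mathcal{B}}_k)<r$. Every box of $\hat{\mathcal{B}}_k$ which meets the concentric ball of radius $r$ lies in $f_l(R_m)\subset f_{u_k}(R_{k-1})$, and is discarded by (2.4). Hence the smaller ball lies in $R_k$. □

The theorem of Dellnitz, Schütze and Sertl now follows.

PROPOSITION 2.4 Let $f_1,\ldots,f_s$ be homeomorphisms of $\mathbb{R}^n$, let $Q$ be compact, and assume (2.2) and (2.3). Then the coverings $Q_k$ decrease to the relative global attractor:

$$\bigcap_{k\geqslant0}Q_k=A.$$

*Proof.* By (2.1) we have to show that $\bigcup_k R_k=E$.

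As $Q$ is closed, every $x\in R_0$ is an interior point of $R_0$. Applying Lemma 2.3 once for each factor of $F\in\mathcal{F}$, we find that $F(x)$ is an interior point of some $R_k$. Therefore

$$E\subset\bigcup_{k\geqslant 0}\operatorname{int}R_k. \tag{2.5}$$

Conversely, a point of $R_k\setminus R_{k-1}$ lies in a box discarded in step $k$, so (2.4) gives $R_k\subset R_{k-1}\cup f_{u_k}(R_{k-1})$. By (2.1) the set $E$ contains $R_0$ and is mapped into itself by every $f_l$. Hence $R_k\subset E$ for all $k$, by induction. □

REMARKS 2.5

(a) Convergence in the Hausdorff distance (Remark 2.9(a) in Dellnitz *et al.*, 2002) follows at once. Let $V$ be an open set containing $A$. By (2.5) the increasing open sets $\operatorname{int}R_k$ cover the compact set $Q\setminus V$, so one of them contains it. Thus

$$A\subset Q_k\subset V\quad\text{for all sufficiently large }k.$$

If $A\neq\emptyset$, taking for $V$ the $\epsilon$-neighbourhood of $A$ shows that the Hausdorff distance between $Q_k$ and $A$ tends to zero. If $A=\emptyset$, taking $V=\emptyset$ shows that nothing is covered after finitely many steps.

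(b) The proofs of Lemma 2.3 and Proposition 2.4 use only (2.2), (2.3), the triangle inequality, and the facts that $Q$ is closed and the $f_l$ are open bijections. They hold word for word for a closed subset $Q$ of any metric space and for infinite collections of boxes. They also cover countably many maps, an extension noted in Remark 2.9(c) of Dellnitz *et al.* (2002).

(c) Closedness of $Q$ cannot be dropped. Take $s=1$, $f_1(x)=-x$ and $Q=(-1,1]$, with intervals of positive length as boxes. Then no box is ever discarded, although $A=(-1,1)$.

## 3. Comparison with earlier proofs

Put $Q_\infty=\bigcap_kQ_k$. The inclusion $A\subset Q_\infty$ is the easy half of the theorem, and our induction over $k$ is the complementary form of Lemma 2.4 in Dellnitz *et al.* (2002). Their Lemmas 2.3 and 2.5, which identify $A$ as the largest backward invariant subset of $Q$, are replaced by the formula (2.1).

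The real difference lies in the inclusion $Q_\infty\subset A$, where our Lemma 2.3 takes the place of their Lemma 2.6. They suppose that $z=f_l^{-1}(y)\notin Q_\infty$ for some $y\in Q_\infty$, separate $z$ from $Q_\infty$, and return to finite levels by the principle

$$d(z,Q_\infty)>\delta\quad\Longrightarrow\quad d(z,Q_k)>\delta/2\ \text{ for all large }k, \tag{3.1}$$

which is valid for nested compact sets. They then follow a sequence of boxes shrinking to $y$ until they reach a contradiction. Our lemma goes directly from one finite level $m$ to one finite level $k$. The limit set does not occur in it, so there is no estimate to transfer, and the coverings need not even be closed.

The following example confirms that (3.1) is not hidden in our argument.

EXAMPLE 3.1 In $\ell^\infty(\mathbb{Z})$ let $e_j$ be the unit sequences, let $p$ be the constant sequence with value $3$, and let the only map be the shift which takes $e_j$ to $e_{j+1}$. Take the closed set $Q=\{p,e_0,e_1,\ldots\}$, with single points as boxes. Then $Q_k=\{p,e_k,e_{k+1},\ldots\}$ and $Q_\infty=\{p\}$. We have $d(0,Q_\infty)=3$ but $d(0,Q_k)=1$ for every $k$, so (3.1) fails for $z=0$ and $\delta=2$. By Remark 2.5(b), the proof in Section 2 applies unchanged.

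The two later arguments for a single map also pass to a limit. Dellnitz *et al.* (2016, Lemma 3.3 of the arXiv version) choose at every level a point which is mapped into a box containing $y$, extract a convergent subsequence, and show that its limit is a preimage of $y$ in $Q_\infty$. Rieger (2019, Propositions 6–8 of the arXiv version), whose boxes need not be closed either, compares the algorithm with an auxiliary global scheme. He analyses that scheme by uniform continuity and repeated extraction of subsequences. These tools serve non-invertible maps and inexact images respectively, which we do not consider. The theorem of Dellnitz *et al.* (2002) requires none of them.
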